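# Why No Loss Function Can Rescue Importance Weighting: A Square-Root Law for Generalized Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting the training samples is the standard way to protect a minority group, but with the usual losses it has no lasting effect on overparameterized models. Zhai et al. (2023) proved this for a broad class of algorithms, Generalized Reweighting (GRW), and proposed designing new losses under which these algorithms would work. We determine how much a new loss can achieve. Suppose that the majority is $\tau$ times larger than the minority and that the model can memorize the minority. We prove that for every decreasing loss that is bounded below and has a convex tail, a linear or kernel classifier fails on the minority unless the minority is upweighted by a factor of order $\tau^2$. Importance weighting upweights it by $\tau$. The result covers class imbalance and spurious correlations, and allows adaptive weights, mini-batches and any learning rate. Its core is a distribution-free bound whose exponent is optimal. We also prove the failure for distributionally robust optimization with polynomially-tailed losses, and for importance weighting on wide networks, on two-layer networks that learn features, and on weakly regularized deep networks.

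## 1 Introduction

Models trained by empirical risk minimization (ERM) often perform poorly on groups that are rare in the training set. The two classical remedies both change the weights of the samples. Importance weighting (IW) gives every group the same total weight (Shimodaira, 2000). Distributionally robust optimization (DRO) moves weight during training to wherever the loss is high (Sagawa et al., 2020a).

Neither remedy survives long training of an overparameterized model. Byrd & Lipton (2019) observed this for IW, and Xu et al. (2021) explained it through the max-margin bias of gradient descent. Zhai et al. (2023) extended the explanation to weights that change during training, a class they named *generalized reweighting* (GRW). They concluded that one must either leave this class or find loss functions suited to it.

The second option has looked promising. Wang et al. (2022) showed that under a polynomially-tailed loss the limiting classifier does depend on the weights. Their guarantee, however, concerns one loss and two nearly orthogonal clusters, and it uses the *cubes* of the importance weights. This leaves the basic question open: **is there a loss function under which importance weighting or DRO protects the minority at convergence?** The earlier approach cannot answer it. That approach shows that GRW and ERM reach the same parameters, which is false for general losses.

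**Main contributions.** We answer the question by bounding test errors directly.

1. We prove a *square-root law* for linear and kernel models (Theorem 1). If the data have margin $\gamma$ and the $n$ majority samples keep a share $c$ of the weight, then the majority test error is at most about $(c\gamma^2n)^{-1/2}$, for all losses at once. The classifier therefore cannot give up majority accuracy in exchange for minority accuracy.
2. We show that weights of order $\tau^2$ are necessary, where $\tau$ is the imbalance ratio, under both class imbalance (Corollary 4) and spurious correlations (Theorem 5). The exponent in the law is optimal (Proposition 6).
3. We treat DRO with no assumption on where its weights go (Theorem 7).
4. We extend the failure to neural networks, inside and outside the kernel regime (Theorems 8–10).

In short, after long training a weight ratio $W$ acts like a ratio of at most $\sqrt W$, and no choice of loss removes the square root.

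## 2 Preliminaries

Inputs $x$ lie in the unit ball of a Euclidean space or of a kernel feature space, and labels are $y\in\{\pm1\}$. We write $z=yx$. The training set has two groups:

- The *majority* $\mathcal D_0$ consists of $n$ i.i.d. samples from a distribution $P_0$.
- The *minority* $\mathcal D_1$ consists of $k\le n$ samples from $P_1$, independent of the majority.

The *imbalance ratio* is $\tau=n/k$. The training set *has margin* $\gamma$ if some unit vector $\theta^*$ satisfies $\langle\theta^*,z_i\rangle\ge\gamma$ for all $i$. We write $\hat P_0$ for the empirical distribution of the majority, and
$$\mathrm{err}_j(f)=P_j\big(yf(x)\le0\big)$$
for the test error on group $j$. A robust classifier should make both errors small.

## 3 Generalized Reweighting with an Arbitrary Loss

A loss is a function $\ell(u)$ of the margin $u=yf(x)$, and we set $g=-\ell'$. At step $t$, a GRW algorithm chooses weights $q_i^{(t)}\ge0$ that sum to one, by any rule. It then takes a gradient step on $\sum_iq_i^{(t)}\ell(y_if(x_i))$. For a linear model with learning rate $\eta>0$, this gives
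$$\theta^{(0)}=0,\qquad \theta^{(t+1)}=\theta^{(t)}+\eta\sum_iq_i^{(t)}g(u_i^{(t)})\,z_i,\qquad u_i^{(t)}=y_if^{(t)}(x_i).\tag{1}$$
We allow $f^{(t)}(x)=\langle\theta^{(t)},x\rangle+e^{(t)}(x)$ with any *offset* satisfying $|e^{(t)}|\le E$. The offset can represent a nonzero initialization or the gap between a network and its linearization.

**Assumption 1.** The loss is continuously differentiable and bounded below, $g>0$, and one of the following holds:

- (a) $\ell$ is convex and Lipschitz.
- (b) $\ell$ is convex on some half-line $[u_0,\infty)$, and the training margins stay bounded below.

The condition on the margins in (b) holds whenever the training error is eventually zero. We call $\ell$ *regular* if $ug(u)$ is non-increasing for large $u$. The logistic, exponential, focal and sigmoid losses are regular. So are losses with tail $u^{-p}$ for any $p>0$, or with tail $1/\log u$.

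**Assumption 2.** There is $c\in(0,1]$ such that $q_i^{(t)}\ge c/n$ for all $i\in\mathcal D_0$ and all $t$.

The weights need not converge. If they are random, as with mini-batches, we only require the bound in conditional expectation given the history up to $f^{(t)}$. Theorems 1 and 5 then hold almost surely.

IW has $c=1/2$. More generally, suppose that the majority samples have equal weights and each minority sample has at most $W$ times that weight. Then we may take
$$c=\frac{\tau}{\tau+W}.\tag{2}$$

## 4 Theoretical Results for Linear Models

### 4.1 The Square-Root Law

Fix $\delta\in(0,1)$ and define
$$\varepsilon(\Gamma)=100\sqrt{\frac{\log(e+\Gamma)}{\Gamma}}+\frac{4\log(2/\delta)}{n}.$$

**Theorem 1.** *Fix $c,\gamma\in(0,1]$. With probability at least $1-\delta$ over the training set, the following holds if the training set has margin $\gamma$. For every loss, learning rate and GRW satisfying Assumptions 1 and 2,*
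$$\liminf_{T\to\infty}\ \frac1T\sum_{t<T}\mathrm{err}_0(f^{(t)})\le\varepsilon(c\gamma^2n).$$
*If the loss is regular, the same bound holds for the $\limsup$.*

One event serves all losses and weight schedules, so they may be chosen after seeing the data. If the direction of $\theta^{(t)}$ converges to $\bar\theta$, Fatou's lemma gives the same bound for $P_0(\langle\bar\theta,z\rangle<0)$.

A small majority error is bad news here. Where the groups overlap, a robust classifier has to make errors on the majority, and the theorem says that reweighting cannot make it do so.

The key intuition comes from one isolated sample of weight $q$, whose margin follows $\dot u=q\,g(u)$. Since $\ell$ is bounded below, $\int\dot u^2\,dt=O(q)$, and so $u(t)=O(\sqrt{qt})$. The proof turns this into a statement about interacting samples with changing weights.

The update (1) gives $\theta^{(t)}=\sum_i\alpha_i^{(t)}z_i$, where $\alpha_i^{(t)}=\eta\sum_{t'<t}q_i^{(t')}g(u_i^{(t')})$. Put $A^{(t)}=\sum_i\alpha_i^{(t)}$. Let $\mathcal U=\mathbb R$ in case (a), and let $\mathcal U$ be a half-line $[u_{\min},\infty)$ containing all training margins in case (b). Then $G=\sup_{\mathcal U}g$ is finite. Call $s>0$ a *record* if
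$$g(u)\ge g(s)\ \text{ for all }u\in\mathcal U,\ u\le s,\qquad\qquad ug(u)\le sg(s)\ \text{ for all }u\ge s.\tag{3}$$
Every loss has arbitrarily large records, and for a regular loss every large $s$ is a record (Appendix B.1).

**Lemma 2 (Little weight on small margins).** *Let $s$ be a record and $T\ge1$, and suppose that $\|\theta^{(T)}\|^2\ge4(s+E+\eta G)A^{(T)}$. Then, for any weights,*
$$\frac1T\sum_{t<T}\sum_iq_i^{(t)}\mathbf 1\{u_i^{(t)}\le s\}\le\frac{4sA^{(T)}}{\|\theta^{(T)}\|^2}.$$

The usual margin bound would turn this into a test error bound with complexity $(\|\theta\|/s)^2$, which gives the wrong exponent. We use a bound that is linear in $A/s$.

**Lemma 3 (Generalization from the total coefficient).** *Fix an integer $m\ge1$. With probability at least $1-\delta$, every $\theta=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le m$ satisfies*
$$P_0(\langle\theta,z\rangle\le1)\le6\hat P_0(\langle\theta,z\rangle\le3)+\frac{8m\log(e+3en/m)+4\log(2/\delta)}{n}.$$

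**Remark.** Losses that attain their minimum do not help either. If the minimizer is unique, as in regression or label smoothing, every run that attains it on all samples ends at the minimum-norm interpolator (Zhai et al., 2023, Theorem 1; Shamir, 2022, Proposition 1). Hinge-type losses obey a stronger bound than Theorem 1, with no condition on the weights (Appendix B.2).

### 4.2 Consequences for the Minority

**Class imbalance.** Let the majority have label $-1$ and the minority label $+1$. Suppose that the classes overlap, in the sense that the input density of $P_1$ is at most $B$ times that of $P_0$. Then every classifier satisfies
$$1-\mathrm{err}_1(f)\le B\,\mathrm{err}_0(f).\tag{4}$$

An overparameterized model can predict $-1$ by default and memorize the minority, which gives a margin of order $k^{-1/2}$. Indeed, suppose that the features have a constant coordinate $b_0>0$ and that the Gram matrix has smallest eigenvalue $\lambda>0$. Interpolating the value $2$ on the minority and $0$ on the majority costs norm at most $2\sqrt{k/\lambda}$. Subtracting the constant $1$ then shows that
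$$1/\gamma\le1/b_0+2\sqrt{k/\lambda}.\tag{5}$$

For a concrete family, let
$$x=(1,v,\xi)/\sqrt3.\tag{6}$$
The signal $v$ lies in a unit ball, with arbitrary class-conditional distributions of density ratio at most $B$. The noise $\xi$ is independent and uniform on the unit sphere of $\mathbb R^d$.

**Corollary 4.** *In model (6), let $d\ge32k\log(4n/\delta)$. With probability at least $1-2\delta$, the training set has margin $1/(9\sqrt k)$, and every loss and GRW satisfying Assumptions 1 and 2 has*
$$\liminf_{T\to\infty}\ \frac1T\sum_{t<T}\big(1-\mathrm{err}_1(f^{(t)})\big)\le B\,\varepsilon(c\tau/81).$$
*For regular losses the same bound holds for the $\limsup$.*

By (2), $c\tau=\tau^2/(\tau+W)$. **The minority accuracy therefore tends to zero as $\tau\to\infty$ whenever $W=o(\tau^2)$.** For IW it is $O(\sqrt{\log\tau/\tau})$ under every loss, however many minority samples there are. The problem itself can be easy. If $v\in\{\pm1\}$ equals the label with probability $0.9$, then $B=9$, and predicting $v$ is 90% accurate on both classes.

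**Spurious correlations.** The same threshold appears when the classes do not overlap at all. Suppose that $\|z_i\|=1$ and $|\langle z_i,z_j\rangle|\le\mu$ for all $i\ne j$, where $\mu>0$. For $\rho\in(0,1]$, call a test sample $z$ *conflicting* if
$$\langle z,z_i\rangle\le-\rho\mu\ \text{ for }i\in\mathcal D_0,\qquad\langle z,z_i\rangle\le\mu\ \text{ for }i\in\mathcal D_1.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold with no offset, and suppose that*
$$c>128\rho^{-2}\,(k\mu+2/\tau).$$
*Then $f^{(T)}$ misclassifies every conflicting sample for infinitely many $T$. If the loss is regular, it does so for all large $T$.*

For an example in the style of Sagawa et al. (2020b), let $z=(a,\pm2a,\sqrt{1-5a^2}\,\xi)$, with the plus sign on the majority. The first coordinate classifies everything correctly, and the second is spurious. If $d\gg a^{-4}\log n$, then with high probability we can take $\mu=6a^2$ and $\rho=1/3$, and all but a vanishing fraction of $P_1$ is conflicting. So IW fails under every loss once $ka^2$ and $1/\tau$ are small. When $a^2\le1/n$, avoiding failure again requires $W=\Omega(\tau^2)$.

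**Optimality.** For $W\ge\tau$ and $\gamma\asymp k^{-1/2}$, Theorem 1 bounds the majority error by $\sqrt W/\tau$ up to constants and a logarithm. Polynomial tails come arbitrarily close to this exponent.

**Proposition 6.** *Let $\ell$ be the loss of Wang et al. (2022) with tail exponent $p>0$, and use static weights with ratio $W$. There is a problem on which, with probability at least $1/3$, the training set has margin $1/(4\sqrt k)$ and gradient descent with a small learning rate converges in direction to a classifier with*
$$\mathrm{err}_0\ge\tfrac14\min\{1,\ W^{1/(p+2)}/\tau\}.$$

### 4.3 Distributionally Robust Optimization

DRO chooses its own weights, so it might escape Assumption 2 by abandoning the majority. We show that this does not help under polynomial or lighter tails.

Normalize the loss so that $\inf\ell=0$. Let $\hat{\mathcal R}_0$ be the empirical risk on the majority and $\hat{\mathcal R}_q$ the weighted risk. We use only the property
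$$\sum_{t<T}\hat{\mathcal R}_0(f^{(t)})\le2\sum_{t<T}\hat{\mathcal R}_{q^{(t)}}(f^{(t)})+O(1).\tag{7}$$
It holds whenever $q^{(t)}$ maximizes the risk over a set containing the uniform weights, as in CVaR and $\chi^2$-DRO. It also holds for Group DRO with any step size if the training risk tends to zero (Appendix B.4).

**Theorem 7.** *Fix $p>0$ and $\gamma\in(0,1]$, and let $\Gamma=\gamma^2n$. With probability at least $1-\delta$, the following holds if the training set has margin $\gamma$. Let $\ell$ satisfy Assumption 1(a), with $u^p\ell(u)$ non-increasing for large $u$. Then every run of (1) that has no offset and satisfies (7) obeys*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm{err}_0(f^{(t)})\le150\Big(\frac{\log(e+\Gamma)}{\Gamma}\Big)^{p/(p+1)}+\frac{4\log(2/\delta)}{n}.$$

In model (6) we have $\Gamma=\tau/81$, so the minority accuracy again tends to zero. This covers Group DRO with a polynomially-tailed loss, a combination that Zhai et al. (2023) explored experimentally.

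## 5 Theoretical Results for Neural Networks

Each result in this section bounds the majority error. Through (4), each also bounds the minority accuracy.

### 5.1 Wide Neural Networks

Consider networks $f(x;\omega)$ with a random initialization $\omega_0$. Suppose there are constants $M,E_0$ with the following property. For every radius $r$ and all large widths, with probability at least $1-\delta$,
$$|f(x;\omega_0)|\le E_0,\qquad\|\nabla f(x;\omega)\|\le M,\qquad\|\nabla f(x;\omega)-\nabla f(x;\omega_0)\|\le\zeta\tag{8}$$
for all $\|x\|\le1$ and $\|\omega-\omega_0\|\le r$, where $\zeta\to0$ as the width grows. The fully-connected networks of Zhai et al. (2023) have this property at every depth, by their Lemma 13.

**Theorem 8.** *Fix $c,\gamma,\eta$ and a regular loss satisfying Assumption 1(a). There is $T_0$ such that, for every $T\ge T_0$ and every sufficiently large width, the following holds with probability at least $1-2\delta$. If the features $\nabla f(x;\omega_0)/M$ have margin $\gamma$ on the training set, then every GRW with $q_i^{(t)}\ge c/n$ on the majority satisfies*
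$$\frac1T\sum_{t<T}\mathrm{err}_0\big(f(\cdot\,;\omega^{(t)})\big)\le\varepsilon(c\gamma^2n).$$

The output bias is a constant feature, so (5) bounds this margin in terms of the smallest eigenvalue of the tangent kernel.

### 5.2 Two-Layer Networks That Learn Features

Now let $f(x)=\sum_ja_j\sigma(\langle w_j,x\rangle)$, where $\sigma(u)=\max\{u,\kappa u\}$ and $\kappa\in(0,1]$. The width and the initialization are arbitrary. Both layers follow the GRW gradient flow
$$\dot a_j=\sum_iq_i(t)g(u_i)\,y_i\sigma(\langle w_j,x_i\rangle),\qquad\dot w_j=a_j\sum_iq_i(t)g(u_i)\,\sigma'_{ij}\,z_i,\tag{9}$$
where $\sigma'_{ij}\in[\kappa,1]$ is any subgradient of $\sigma$ at $\langle w_j,x_i\rangle$.

**Theorem 9.** *Fix $c,\gamma\in(0,1]$ and let $\Lambda=\log(6/\gamma)/(\kappa\gamma)$. With probability at least $1-\delta$, the following holds if the training set has margin $\gamma$. Under Assumptions 1 and 2, every solution of (9) whose training risk tends to $\inf\ell$ satisfies*
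$$\liminf_{t\to\infty}\mathrm{err}_0(f^{(t)})\le12\Big(\frac{\Lambda}{c\sqrt n}\Big)^{1/2}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
*For regular losses one may take $\Lambda=1/(\kappa\gamma)$.*

For IW with a regular loss in model (6), the bound is $O(\tau^{-1/4})$ at every width.

### 5.3 Deep Networks, with Regularization

Let $\mathcal N_R$ be the set of ReLU networks of depth $L\ge2$ and any width, without separate bias terms, whose weight matrices all have Frobenius norm at most $R^{1/L}$. Fix static weights, and let $f_R$ minimize the weighted risk over $\mathcal N_R$. Weak regularization corresponds to large $R$.

**Theorem 10.** *Fix $c,\gamma\in(0,1]$. With probability at least $1-\delta$, the following holds if some $f^*\in\mathcal N_1$ has $y_if^*(x_i)\ge\gamma$ for all $i$. Under Assumptions 1 and 2,*
$$\liminf_{R\to\infty}\mathrm{err}_0(f_R)\le\frac{10L}{c}\,(\gamma^2n)^{-1/(L+2)}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
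*For regular losses the same bound holds for the $\limsup$.*

With two neurons per layer, $\mathcal N_1$ contains the function $2^{-L/2}\langle\theta^*,x\rangle$. So IW fails in model (6) at every fixed depth as $\tau\to\infty$.

## 6 Discussion

### 6.1 What Remains Possible

Heavy tails do improve on the logistic loss, because they raise the effect of a weight ratio $W$ from nothing to nearly $\sqrt W$. Our results show that this is all that loss design can provide. To do better, a method has to leave our hypotheses, for example in one of these ways:

- It can use much larger weights than the unbiased ones, as Wang et al. (2022) do.
- It can discard majority samples (Sagawa et al., 2020b).
- It can give the groups different losses, for example by rescaling their logits (Kini et al., 2021).
- It can stop early (Zhao & Thrampoulidis, 2026) or regularize strongly.
- It can use an objective that is unbounded below. For $\ell(u)=-u$, the model is proportional to $\sum_iq_iz_i$, which takes the weights at face value.

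### 6.2 Limitations

We treat binary classification and losses with a convex tail. For irregular losses we prove failure along an unbounded sequence of times. This rules out convergence to a robust classifier, but not good intermediate checkpoints. For tails heavier than every power, DRO is covered only when its weights satisfy Assumption 2.

We do not know whether the exponents in Theorems 9 and 10 are optimal. For deep networks outside the kernel regime, we analyze global minimizers and not the training dynamics. The constants have not been optimized.

## 7 Conclusion

We bounded what reweighting can achieve under an arbitrary loss. For linear and kernel classifiers trained to convergence, a weight ratio acts through at most its square root, and polynomial tails approach this limit. The unbiased importance weights therefore cannot protect a small minority that the model can memorize. The same failure occurs for DRO with polynomially-tailed losses and for networks that learn features.

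## References

- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? ICML, 2019.
- B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Ann. Inst. Fourier, 1985.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.
- G. Kini, O. Paraskevas, S. Oymak, C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. NeurIPS, 2021.
- K.-W. Lai, V. Muthukumar. General loss functions lead to (approximate) interpolation in high dimensions. arXiv:2303.07475, 2023.
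- K.-W. Lai, V. Muthukumar. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546, 2024.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020a.
- S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020b.
- M. Schliserman, T. Koren. Tight risk bounds for gradient descent on separable data. NeurIPS, 2023.
- O. Shamir. Gradient methods never overfit on separable data. JMLR, 2021.
- O. Shamir. The implicit bias of benign overfitting. arXiv:2201.11489, 2022.
- H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. J. Statist. Plann. Inference, 2000.
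- Y. Wald, G. Yona, U. Shalit, Y. Carmon. Malign overfitting: Interpolation can provably preclude invariance. ICLR, 2023.
- K. A. Wang, N. Chatterji, S. Haque, T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? ICLR, 2022.
- R. Williamson, A. Smola, B. Schölkopf. Entropy numbers of linear function classes. COLT, 2000.
- D. Xu, Y. Ye, C. Ruan. Understanding the role of importance weighting for deep learning. ICLR, 2021.
- R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. ICLR, 2023. arXiv:2201.12293.
- Y. Zhao, C. Thrampoulidis. Why loss re-weighting works if you stop early: Training dynamics of unconstrained features. arXiv:2601.12011, 2026.

## A Related Work

### A.1 Reweighting overparameterized models

Xu et al. (2021) and Zhai et al. (2023) show that the weights disappear from the limit under exponentially-tailed losses. Sagawa et al. (2020b) identify memorization of the minority as a cause of poor worst-group error, and our examples follow their mechanism. Wald et al. (2023) show that interpolation can preclude invariance in a Gaussian model. Lai & Muthukumar (2023; 2024) relate weighted heavy-tailed losses to cost-sensitive interpolation on nearly orthogonal data, and analyze that estimator under distribution shift.

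### A.2 General losses on separable data

Ji et al. (2020) describe the limit of gradient descent for general convex losses. Shamir (2021) and Schliserman & Koren (2023) bound margin violations and risks for unweighted training, at rates that depend on the loss. Theorem 1 is uniform over the loss and allows the objective to change at every step.

Several of our tools are classical. Comparing $\|\theta\|^2$ with $\langle\theta,\theta^*\rangle$ is the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) adapted to leaky ReLU networks. Lemma 3 uses Vapnik–Chervonenkis symmetrization and Maurey's sampling argument. Composing two such covering estimates through a Hilbert space is an idea from the theory of entropy numbers (Carl, 1985; Williamson et al., 2000). Theorem 7 uses standard regret calculations.

### A.3 Comparison with Wang et al. (2022)

Wang et al. prove that $W\asymp\tau^3$ succeeds for the tail $1/u$ on two sub-Gaussian clusters. They explain the cube by balancing the gradients of the two groups, and Proposition 6 is that calculation for a general exponent. Their lower bound concerns the max-margin classifier. Our results show that amplifying the weights is necessary for every loss, and that the smallest possible exponent is 2.

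## B Proofs

### B.1 Basic Facts

**Growth.** The coefficients $\alpha_i^{(t)}$ are non-decreasing in $t$. Each step changes $A^{(t)}$ and $\theta^{(t)}$ by at most $\eta G$. We always have $\|\theta^{(t)}\|\le A^{(t)}$. If the data have margin $\gamma$, taking the inner product with $\theta^*$ gives
$$\gamma A^{(t)}\le\|\theta^{(t)}\|.\tag{10}$$
If $A^{(T)}\le K$, then all margins up to time $T$ lie in $[-K-E,K+E]$, and so
$$K\ge\eta T\min_{|u|\le K+E}g(u).$$
Hence $A^{(T)}\to\infty$, with a lower bound on its growth that does not depend on the weights or the data.

**Records.** For large $u$, convexity gives $\frac u2g(u)\le\ell(u/2)-\ell(u)$. The right side tends to zero because $\ell$ is decreasing and bounded below. So $ug(u)\to0$.

For every $s_0>0$, the positive function $ug(u)$ therefore attains its maximum over $[s_0,\infty)$ at some $s$. This $s$ has the second property in (3). Every large $s$ has the first property, because $g$ is positive and continuous and eventually decreases to zero. If the loss is regular, every large $s$ has both properties.

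Considering the cases $u\le s$ and $u\ge s$ separately, a record satisfies
$$ug(u)\le sg(u)+sg(s)\qquad\text{for all }u.\tag{11}$$

### B.2 Proofs for Subsection 4.1

**Proof of Lemma 2.** Let $b_t=\sum_iq_i^{(t)}g(u_i^{(t)})$, so that $b_t\le G$ and $A^{(T)}=\eta\sum_{t<T}b_t$. Since $\langle\theta^{(t)},z_i\rangle\le u_i^{(t)}+E$, (1) and (11) give
$$\|\theta^{(t+1)}\|^2-\|\theta^{(t)}\|^2\le2\eta\big[(s+E)b_t+sg(s)\big]+\eta^2Gb_t.$$
Summing over $t<T$,
$$\|\theta^{(T)}\|^2\le2(s+E+\eta G)A^{(T)}+2\eta Tsg(s).$$
By hypothesis the first term is at most $\|\theta^{(T)}\|^2/2$. Therefore $\eta Tg(s)\ge\|\theta^{(T)}\|^2/(4s)$.

On the other hand, the first property in (3) gives
$$A^{(T)}\ge\eta g(s)\sum_{t<T}\sum_iq_i^{(t)}\mathbf 1\{u_i^{(t)}\le s\}.$$
Dividing by $\eta Tg(s)$ proves the lemma. ∎

**Proof of Lemma 3.** Condition on the minority. Let $S$ be the majority sample and $S'$ an independent copy of it. Let $\mathcal V$ be the set of sums of at most $2m$ vectors $\pm z$, with $z\in S\cup S'\cup\mathcal D_1$ and repetitions allowed. There are at most $6n$ signed vectors, so
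$$|\mathcal V|\le\binom{6n+2m}{2m}\le N:=(e+3en/m)^{2m}.$$

*Step 1: every admissible $\theta$ has a $v\in\mathcal V$ with $|\langle\theta-v,z\rangle|\le1$ for all $z\in S\cup S'$.*

Draw $m$ independent vectors, each equal to $z_i$ with probability $\alpha_i/m$ and to $0$ otherwise. Their sum has mean $\theta$ and total variance at most $m$. So some realization $v$ has $\|\theta-v\|^2\le m$.

While some $z\in S\cup S'$ has $|\langle\theta-v,z\rangle|>1$, add $\operatorname{sign}(\langle\theta-v,z\rangle)\,z$ to $v$. Each addition lowers $\|\theta-v\|^2$ by at least $1$. So the process stops after at most $m$ additions.

*Step 2: symmetrization.*

Let $D=2\log(2N/\delta)$, so $D\ge4$. Suppose that the conclusion of the lemma fails for some $\theta$. Then $\pi=P_0(\langle\theta,z\rangle\le1)$ satisfies
$$n\pi>6n\hat P_0(\langle\theta,z\rangle\le3)+2D\ge8.$$
By Chebyshev's inequality, with conditional probability at least $1/2$, at least $n\pi/2$ points of $S'$ have $\langle\theta,z\rangle\le1$.

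Let $X_v$ and $X'_v$ count the points with $\langle v,z\rangle\le2$ in $S$ and in $S'$. On the event just described, the vector $v$ from Step 1 satisfies $X'_v>3X_v+D$. Equivalently,
$$X'_v-X_v>\tfrac12(X_v+X'_v+D).\tag{12}$$

Now swap the $i$-th points of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves their joint distribution and leaves $\mathcal V$ unchanged. Fix $v$, and let $r$ be the number of pairs in which exactly one point is counted. Then $X'_v-X_v$ is a sum of $r$ independent signs, and $X_v+X_v'\ge r$.

So (12) requires this sum to exceed $(r+D)/2\ge\sqrt{rD}$. This is impossible if $r=0$. Otherwise it has probability at most $e^{-D/2}$, by Hoeffding's inequality. A union bound shows that the lemma fails with probability at most $2Ne^{-D/2}=\delta$. ∎

**Proof of Theorem 1.** Put $\Gamma=c\gamma^2n$ and $\beta=\sqrt{\log(e+\Gamma)/\Gamma}$. We may assume $\beta\le1/100$, since otherwise the bound is trivial.

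Let $m=\lceil8/(c\beta\gamma^2)\rceil$, and work on the event of Lemma 3. We have $m\le9n/(\beta\Gamma)$ and $3en/m\le\Gamma$, so
$$\frac{8m\log(e+3en/m)}{n}\le72\beta.$$

Fix a sequence $s_j$ with the second property in (3) and with $s_{j+1}\ge2s_j$. For a regular loss, take all sufficiently large powers of two. Say that $T$ is *matched* with $s=s_j$ if
$$s\le c\beta\gamma\|\theta^{(T)}\|\le2s.$$
The norm $\|\theta^{(T)}\|$ tends to infinity with bounded increments, so every large $s_j$ is matched with some $T$. For a regular loss, every large $T$ is matched with some $s_j$. It therefore suffices to bound the average error for matched pairs in which $s$ is a record and $s\ge4E+\eta G$.

For such a pair, (10) gives
$$\frac{\|\theta^{(T)}\|^2}{A^{(T)}}\ge\gamma\|\theta^{(T)}\|\ge\frac{s}{c\beta}\ge4(s+E+\eta G).$$
So Lemma 2 applies, and its bound is at most $4c\beta$. By Assumption 2,
$$\frac1T\sum_{t<T}\hat P_0\big(yf^{(t)}(x)\le s\big)\le4\beta.\tag{13}$$

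For $t\le T$, the coefficients of $4\theta^{(t)}/s$ sum to at most $4\|\theta^{(T)}\|/(\gamma s)\le m$. Since $E\le s/4$, we have two implications:

- $yf^{(t)}(x)\le0$ implies $\langle4\theta^{(t)}/s,z\rangle\le1$.
- $\langle4\theta^{(t)}/s,z\rangle\le3$ implies $yf^{(t)}(x)\le s$.

Lemma 3 now gives
$$\mathrm{err}_0(f^{(t)})\le6\hat P_0\big(yf^{(t)}(x)\le s\big)+72\beta+\frac{4\log(2/\delta)}n.$$
Averaging and using (13) bounds the average error by $96\beta+4\log(2/\delta)/n$.

For random weights, consider the martingales
$$M_{T,j}=\sum_{t<T}\sum_{i\in\mathcal D_0}\big(q_i^{(t)}-\mathbb E[q_i^{(t)}\mid\text{history}]\big)\mathbf 1\{u_i^{(t)}\le s_j\}.$$
Their increments lie in $[-1,1]$. Azuma's inequality and the Borel–Cantelli lemma give $\max_{j\le T}|M_{T,j}|\le T^{2/3}$ for all large $T$, almost surely. A matched pair has $s_j\le\eta GT$, and hence $j\le T$ when $T$ is large. So (13) holds with an additional $o(1)$ term, and the rest of the proof is unchanged. ∎

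**Hinge-type losses.** Suppose that $0\le g\le G$, that $g(u)=0$ for $u>1$, and that there is no offset. Then $ug(u)\le g(u)$, and expanding $\|\theta^{(t+1)}\|^2$ gives $\|\theta^{(T)}\|^2\le(2+\eta G)A^{(T)}$. By (10),
$$A^{(T)}\le(2+\eta G)/\gamma^2.$$
Once all training margins exceed $3/4$, apply Lemma 3 to $4\theta^{(T)}$. For fixed $\eta G$ and $\delta$, the majority error is $O(\log(e+\gamma^2n)/(\gamma^2n))$, whatever the weights.

### B.3 Proofs for Subsection 4.2

**Proof of Corollary 4.** Let $X_i=\sum_{j\in\mathcal D_1,\,j\ne i}\langle\xi_j,\xi_i\rangle$. Given $\xi_i$, this sum is sub-Gaussian with variance proxy $k/d$. So all $|X_i|\le1/4$, except with probability $4ne^{-d/(32k)}\le\delta$.

On this event, the vector $\theta=(-\tfrac12,0,\sum_{j\in\mathcal D_1}\xi_j)$ satisfies
$$\langle\theta,z_i\rangle\ge\frac1{4\sqrt3}\ \text{ for all }i,\qquad\|\theta\|^2\le\frac14+\frac{5k}4\le\frac{3k}2.$$
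The margin is therefore at least $1/(9\sqrt k)$. Theorem 1 and (4) finish the proof. ∎

**Proof of Theorem 5.** Let $h=\mu+2/n$. The hypothesis says that $kh<c\rho^2/128$.

Consider a time $T$ and a record $s\ge\eta G$ with $hA\le s\le2hA$, where $A=A^{(T)}$. By Appendix B.1, such an $s$ exists for infinitely many $T$, and for all large $T$ if the loss is regular. Write $A=A_0+A_1$ according to the two groups.

Suppose that some conflicting $z$ is classified correctly at time $T$. Then
$$0<\langle\theta^{(T)},z\rangle\le\mu(A_1-\rho A_0),$$
so $A_1\ge\rho A/2$. By the Cauchy–Schwarz inequality on the minority coefficients,
$$\|\theta^{(T)}\|^2\ge\sum_i(\alpha_i^{(T)})^2-\mu A^2\ge\Big(\frac{\rho^2}{4k}-\mu\Big)A^2\ge\frac{\rho^2A^2}{8k}\ge16hA^2\ge8sA.$$
So Lemma 2 applies. It bounds the average weight on margins at most $s$ by $64kh/\rho^2$, which is less than $c/2$.

However, at least $n/2$ majority samples have $\alpha_i^{(T)}\le2A/n$. Each of them satisfies
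$$u_i^{(t)}\le\alpha_i^{(t)}+\mu A^{(t)}\le hA\le s\qquad\text{for all }t\le T.$$
Their total weight is at least $c/2$ at every step, which is a contradiction. For random weights, the martingale law of large numbers applied to each sample makes their average total weight at least $c/2-o(1)$. This gives the same contradiction for large $T$. ∎

**Proof of Proposition 6.** Let $x=(v,\xi)/\sqrt2$, where $v$ is one of two orthonormal vectors $e_1,e_2$ and $\xi$ is uniform on the unit sphere of $\mathbb R^d$. The minority has $y=1$ and $v=e_1$. The majority has $y=-1$, and has $v=e_1$ with probability
$$\pi=\min\{1,\ W^{1/(p+2)}/(2\tau)\}.$$
Let $n_1$ be the number of majority samples with $v=e_1$. By Markov's inequality, $n_1<kW^{1/(p+2)}$ with probability at least $1/2$. Assume that this holds.

First suppose that all noise vectors are exactly orthogonal. The vector $(-e_1-e_2,\,2\sum_{j\in\mathcal D_1}\xi_j)$ shows that the margin is at least $1/\sqrt{12k}$.

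By Proposition 1 of Wang et al. (2022), gradient descent with a small learning rate converges in direction to the unit vector $\theta$ with positive margins that minimizes $\sum_iq_i\langle\theta,z_i\rangle^{-p}$. Stationarity gives $\theta=\sum_i\alpha_iz_i$, with $\alpha_i\langle\theta,z_i\rangle^{p+1}$ a fixed positive multiple of $q_i$.

By symmetry, the minority samples share a coefficient $\alpha_+$, and the $n_1$ majority samples with $v=e_1$ share a coefficient $\alpha_-$. A test point with $v=e_1$ receives the score $b/2$, where $b=k\alpha_+-n_1\alpha_-$. If $n_1=0$, then $b>0$. Otherwise,
$$\alpha_+(\alpha_++b)^{p+1}=W\alpha_-(\alpha_--b)^{p+1}.$$
If $b\le0$, this equation forces $\alpha_+\ge W^{1/(p+2)}\alpha_-$, which implies $b>0$. Hence $b>0$ in all cases, and the majority error is at least $\pi$.

As $d\to\infty$, the inner products of distinct noise vectors tend to zero in probability, including those with a test point. The minimizer depends continuously on the positive definite Gram matrix. So for large $d$, with probability at least $1/3$, the margin is at least $1/(4\sqrt k)$ and the majority error is at least $\pi/2$. ∎

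### B.4 Proofs for Subsection 4.3

**Property (7).** If $q^{(t)}$ maximizes the risk over a set containing the uniform weights, then $\hat{\mathcal R}_{q^{(t)}}\ge\frac n{n+k}\hat{\mathcal R}_0\ge\frac12\hat{\mathcal R}_0$.

Group DRO gives group $j$ the weight
$$\frac{\pi_j}{Z_t}\exp\Big(\nu\sum_{t'<t}\hat{\mathcal R}_j(f^{(t')})\Big),$$
where $\pi_j,\nu>0$ and $Z_t$ is the normalizer. Once all group risks are at most $1/\nu$, the inequality $e^a\le1+2a$ on $[0,1]$ gives
$$\log(Z_{t+1}/Z_t)\le2\nu\hat{\mathcal R}_{q^{(t)}}(f^{(t)}).$$
Also $\log Z_T\ge\log\pi_0+\nu\sum_{t<T}\hat{\mathcal R}_0(f^{(t)})$. Together these give (7).

**Proof of Theorem 7.** Fix $T$, and put $R=\|\theta^{(T)}\|$ and $v=R\theta^*/4$. The weighted risk of $v$ is at most $\ell(\gamma R/4)$ for any weights. With $b_t$ as in the proof of Lemma 2, convexity gives
$$\|\theta^{(t+1)}-v\|^2\le\|\theta^{(t)}-v\|^2+2\eta\big[\ell(\gamma R/4)-\hat{\mathcal R}_{q^{(t)}}(f^{(t)})\big]+\eta^2Gb_t.$$
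We sum over $t<T$, and use (10) and $\|v\|^2-\|\theta^{(T)}-v\|^2\le-R^2/2$. This gives
$$2\eta\sum_{t<T}\hat{\mathcal R}_{q^{(t)}}(f^{(t)})\le2\eta T\ell(\gamma R/4)-\frac{R^2}2+\frac{\eta GR}{\gamma}.$$
The last two terms together tend to $-\infty$ as $T\to\infty$. So (7) implies that, for large $T$,
$$\frac1T\sum_{t<T}\hat{\mathcal R}_0(f^{(t)})\le2\ell(\gamma R/4).$$

Let $\beta=(\log(e+\Gamma)/\Gamma)^{1/(p+1)}$, which we may assume is at most $1$. Let $s=\beta\gamma R/4$. For large $T$ we have $\ell(s)\ge\beta^{-p}\ell(\gamma R/4)$. By Markov's inequality, the time average of $\hat P_0(yf^{(t)}(x)\le s)$ is at most $2\beta^p$.

Apply Lemma 3 to $4\theta^{(t)}/s$ with $m=\lceil16/(\beta\gamma^2)\rceil$. We have $m\le17n/(\beta\Gamma)$ and $3en/m\le\Gamma$. The average error is therefore at most $12\beta^p+136\beta^p+4\log(2/\delta)/n$. ∎

### B.5 Proofs for Section 5

**Proof of Theorem 8.** Apply the proof of Theorem 1 with learning rate $\eta M^2$ and offset bound $E=E_0+1$. By the uniform growth in Appendix B.1, it gives the desired bound for all $T\ge T_0$, where $T_0$ depends only on $\ell,\eta,M,E_0,c,\gamma$ and $n$. It uses the offsets only up to time $T$.

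Fix such a $T$ and take $r=\eta GMT$ in (8). By induction, $\|\omega^{(t)}-\omega_0\|\le r$ for $t\le T$. Let $\phi(x)=\nabla f(x;\omega_0)/M$. Using the network's own weights and margins, define
$$\theta^{(t)}=\eta M^2\sum_{t'<t}\sum_iq_i^{(t')}g(u_i^{(t')})\,y_i\phi(x_i).$$
By (8), $\|\omega^{(t)}-\omega_0-\theta^{(t)}/M\|\le\eta GT\zeta$. Hence
$$|f(x;\omega^{(t)})-\langle\theta^{(t)},\phi(x)\rangle|\le E_0+2r\zeta\le E$$
for large widths. So up to time $T$ the network is an instance of (1) with features $\phi$. These features are independent of the training set, so Lemma 3 applies conditionally on $\omega_0$. ∎

The last two proofs use the standard margin bound (Mohri et al., 2018, Theorem 5.8). Let a function class have Rademacher complexity at most $\mathfrak R$, and fix $r>0$. With probability at least $1-\delta$, every $f$ in the class satisfies
$$\mathrm{err}_0(f)\le\hat P_0(yf(x)\le r)+\frac{2\mathfrak R}r+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{14}$$
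For two-layer networks with $\sum_j|a_j|\|w_j\|\le1$, the contraction inequality gives $\mathfrak R\le2/\sqrt n$. For $\mathcal N_1$, Theorem 1 of Golowich et al. (2018) gives $\mathfrak R\le(\sqrt{2L\log2}+1)/\sqrt n\le2\sqrt{L/n}$.

**Proof of Theorem 9.** Let
$$N=\tfrac12\sum_j(a_j^2+\|w_j\|^2),\qquad A(t)=\int_0^t\sum_iq_ig(u_i).$$
By homogeneity, $\dot N=2\sum_iq_ig(u_i)u_i$, and each $a_j^2-\|w_j\|^2$ is constant in time. All margins tend to infinity and $u_i\le\sum_j|a_j|\|w_j\|\le N$, so $N\to\infty$.

*Step 1: $A$ grows by at most $\Lambda$ while $N$ doubles.*

Let $D$ bound all initial values $|a_j|$ and $\|w_j\|$. Then $\big||a_j|-\|w_j\|\big|\le D$ at all times. Define
$$h_j=\big(\operatorname{sign}(a_j)\langle w_j,\theta^*\rangle-D\big)_+,$$
so that $0\le h_j\le|a_j|$. On a maximal time interval where $a_j\ne0$, (9) gives
$$\frac{d}{dt}\operatorname{sign}(a_j)\langle w_j,\theta^*\rangle\ge\gamma|a_j|\sum_iq_ig(u_i)\sigma'_{ij}\ge\max\{\gamma\|\dot w_j\|,\ \kappa\gamma|a_j|\dot A\}.$$
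At the start of such an interval, $\|w_j\|\le D$. The first term in the maximum therefore gives $h_j\ge\gamma\|w_j\|-3D$. The second shows that once $h_j$ is positive it stays positive and satisfies $\dot h_j\ge\kappa\gamma h_j\dot A$.

Let $H=(\sum_jh_j^2)^{1/2}$. We obtain $\frac\gamma2\sqrt N\le H\le2\sqrt N$ for large $N$, and
$$H(t_2)\ge H(t_1)\exp\big(\kappa\gamma[A(t_2)-A(t_1)]\big)\qquad\text{for }t_1\le t_2.\tag{15}$$
For large $R$, let $t_1$ and $t_2$ be the first times at which $N$ equals $R/2$ and $R$. Then (15) gives $A(t_2)-A(t_1)\le\log(6/\gamma)/(\kappa\gamma)$.

Over $J$ consecutive doublings, (15) bounds the total increase of $A$ by $\log(4\cdot2^{J/2}/\gamma)/(\kappa\gamma)$. For large $J$ this is at most $J/(\kappa\gamma)$. So there are also arbitrarily large $R$ with $A(t_2)-A(t_1)\le1/(\kappa\gamma)$.

*Step 2: few majority samples have small margins.*

Let $\beta=(32c\Lambda/\sqrt n)^{1/2}$. We may assume $\beta\le1$, since otherwise the bound is trivial. There are arbitrarily large $R$ for which $s=\beta R/(8\Lambda)$ is a record and $A(t_2)-A(t_1)\le\Lambda$. For a general loss, choose the record first. For a regular loss, choose $R$ first.

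By (11),
$$R/2=N(t_2)-N(t_1)\le2s\Lambda+2(t_2-t_1)sg(s).$$
Since $2s\Lambda\le R/4$, we get $(t_2-t_1)g(s)\ge R/(8s)=\Lambda/\beta$. By (3), we also have
$$\Lambda\ge g(s)\int_{t_1}^{t_2}\sum_iq_i\mathbf 1\{u_i\le s\}\,dt.$$
So at some $t\in[t_1,t_2]$ we have $\hat P_0(yf^{(t)}(x)\le s)\le\beta/c$.

At that time $\sum_j|a_j|\|w_j\|\le R$. Apply (14) to $f^{(t)}/R$ with $r=\beta/(8\Lambda)$. Its first two terms sum to at most
$$\frac\beta c+\frac{32\Lambda}{\beta\sqrt n}\le12\Big(\frac\Lambda{c\sqrt n}\Big)^{1/2}.\qquad∎$$

**Proof of Theorem 10.** We may assume $L(\gamma^2n)^{-1/(L+2)}\le1$, since otherwise the bound is trivial. Put
$$\beta=(\gamma^2n)^{-L/(2L+4)},\qquad a=(1-\beta^{2/L})^{L/2}.$$
Bernoulli's inequality gives $1-a\le\frac L2\beta^{2/L}\le\frac12$. Choose $R$ so that $s=\beta\gamma R$ is a record. Such $R$ are unbounded, and include all large $R$ if the loss is regular.

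The function $af_R+\beta Rf^*$ belongs to $\mathcal N_R$. To see this, scale the layers of $f_R$ by $a^{1/L}$ and those of $f^*$ by $(\beta R)^{1/L}$, and place the two networks side by side. Each squared Frobenius norm is then at most $(a^{2/L}+\beta^{2/L})R^{2/L}=R^{2/L}$.

This competitor changes a training margin $u$ of $f_R$ to at least $au+s$. There are three cases:

- If $u\le s/2$, then $au+s\ge u+s/2$. By (3), the loss falls by at least $sg(s)/2$.
- If $au+s<u$, then by (3) the loss rises by at most $(1-a)u\cdot sg(s)/(au)\le2(1-a)sg(s)$.
- Otherwise the loss does not rise.

Since $f_R$ is optimal, the total weight of the samples in the first case is at most $4(1-a)\le2L\beta^{2/L}$. Apply (14) to $f_R/R\in\mathcal N_1$ with $r=\beta\gamma/2$. Its first two terms sum to at most
$$\frac{2L\beta^{2/L}}c+\frac{8\sqrt L}{\beta\gamma\sqrt n}\le\frac{10L}c(\gamma^2n)^{-1/(L+2)}.\qquad∎$$
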